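\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\fib}{\mathsf{f}}

\begin{document}

\title{On the Exponential Worst Case of iLQR\\ on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local approaches to Reinforcement Learning (RL) find an open-loop sequence with the iterative linear quadratic regulator (iLQR) and wrap a linear feedback law around it. We show that the convergence guarantee behind this approach cannot be improved to a bound polynomial in the horizon $T$, even if the total cost is a perfectly conditioned convex quadratic function of the controls. We construct a scalar control-affine problem that gradient descent and differential dynamic programming each solve in one step. From a guess with one entry off by $1\%$, iLQR with any step sizes in $(0,1]$ needs $\Omega(2.618^T)$ iterations to cut the error a hundredfold, and more than $10^{12}$ at $T=30$. Arbitrary feedforward terms and step lengths still need $\Omega(1.618^T)$ iterations, provided the line search never passes over a cost above the initial one. Finally, we find the sharp exponent. Suppose that the stage and total costs are strongly convex, the iterates are bounded and uniformly stabilizable, and open-loop perturbations grow at rate at most $a>1$. Then backtracking iLQR reaches relative accuracy $\epsilon$ in $O(a^{2T}\log(1/\epsilon))$ iterations. For every integer $a\ge2$, a four-state problem attains this bound from the zero guess.
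\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{rajectory} optimization is the main computation in local approaches to the control of unknown nonlinear systems. The usual solver is the iterative linear quadratic regulator (iLQR) \cite{li,tassa}. Unlike differential dynamic programming (DDP) \cite{jm}, it needs only the Jacobians of the dynamics, and these can be estimated from a few simulations.

Wang, Parunandi, Sharma, Goyal and Chakravorty \cite{d2c} build their Decoupled Data based Control (D2C) method on this solver, and present it as a fast and reliable alternative to global RL. Their Theorem~1 states that iLQR converges to a stationary point when the costs are convex and the iterates are bounded. Their Theorem~2 states that the limit is the global minimum when the dynamics are affine in the control. Neither statement has a rate. The case for speed, and hence for replanning, rests on experiments and on an appeal to quadratic convergence. \textit{If we grant the best possible landscape, with a single stationary point and no ill-conditioning, can these guarantees be strengthened to a polynomial number of iterations?}

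In this paper, we show that they cannot. We prove that a) on a scalar problem whose total cost is $\frac12\|u-u^*\|^2$ plus a constant, iLQR needs exponentially many iterations, both from an explicit guess and from most guesses in a small cube around the optimum, b) no choice of feedforward terms or step lengths removes the obstruction, as long as the iLQR gains are kept and the line search stays in the initial sublevel set, and c) for uniformly stabilizable, strongly convex problems with integer open-loop growth rate $a\ge2$, the worst case is exactly of order $a^{2T}\log(1/\epsilon)$. Our examples satisfy the assumptions of \cite{d2c} with constants independent of the horizon, and iLQR does converge to their global minima. The cause of the delay is the feedback in the forward pass. It keeps each state trajectory close to the previous one, while the route to the optimum is exponentially long in the space of state trajectories.

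The earlier work that bears on this question is of two kinds, upper bounds for iLQR and lower bounds for general descent methods.

Locally, iLQR behaves as a Gauss-Newton method, and its rate is in general linear \cite{bmd}. In the experiments of \cite{ac}, DDP needs fewer iterations near an optimum. Roulet et al.\ give complexity bounds for regularized variants \cite{r19}. They also prove global convergence when the linearized dynamics are surjective, the state costs are strongly convex and the control is not penalized \cite{r22}. Their smoothness constants can grow exponentially with the horizon. Pfrommer et al.\ \cite{pf} show that stabilizing gains remove this growth for a simplified iLQR, if the goal is a trajectory that is nearly optimal for its own linearization. They note that the open-loop gradient at such a trajectory can be exponentially larger than the stabilized one. We know of no earlier exponential lower bound on the number of iLQR iterations. Ours shows that the guarantee of \cite{pf} does not extend to the true optimality gap for iLQR, even on convex problems. Our Lemma~\ref{lem:gen} is a discrete time form of their closed-loop Taylor estimate.

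The closest lower bound is due to Jarre \cite{jarre}. He showed that piecewise linear descent paths on Nesterov's Chebyshev-Rosenbrock function need a number of segments of order at least $1.618^n$ in dimension $n$; see also \cite{cgt}. That function is nonconvex, and its gradient is exponentially small along its valley. Written in the states, our scalar objective is a variant of it, and the Fibonacci count in Lemma~\ref{lem:cross} adapts Jarre's idea. His result does not apply to iLQR, which optimizes the controls and searches along curved rollouts of the true dynamics. In the controls, our objective is convex and its gradient stays bounded away from zero during the whole delay. The telescoping cost that produces this effect is the rotated cost of economic model predictive control \cite{dar}.

Section~\ref{sec2} fixes the problem and the iteration. Section~\ref{sec3} proves the lower bounds for the scalar problem. Section~\ref{sec4} proves the upper bound and gives the matching example. Section~\ref{sec5} draws the consequences for D2C.

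\section{Problem Formulation}\label{sec2}
Given $x_0$ and the dynamics $x_{t+1}=F(x_t,u_t)$, the open-loop problem is to minimize
\begin{equation}\label{ocp}
J(u)=\sum_{t=0}^{T-1}\Big(l(x_t)+\frac12u_t'Ru_t\Big)+c_T(x_T).
\end{equation}
A prime denotes the transpose, and $\|\cdot\|$ is the Euclidean norm of a whole sequence. The assumptions of \cite{d2c} are as follows.\\
\textbf{A1:} $R$ is positive definite.\\
\textbf{A2:} The Hessians of $l$ and $c_T$ are bounded and positive semi-definite.\\
\textbf{A3:} The iterates remain in a compact set.

\textbf{\textit{Backward Pass.}} Let $A_t,B_t$ be the Jacobians of $F$ along a nominal trajectory $(\bar x,\bar u)$. Let $Q_1,\dots,Q_T$ be positive semi-definite weights. The \emph{standard weights} are the Hessians of $l$ and $c_T$. The direction $\delta u$ minimizes $\nabla J(\bar u)'\delta u+\frac12\delta u'M\delta u$, where
\begin{equation}\label{M}
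\delta u'M\delta u=\sum_{t=0}^{T-1}\delta u_t'R\delta u_t+\sum_{t=1}^{T}\delta x_t'Q_t\delta x_t ,
\end{equation}
$\delta x_{t+1}=A_t\delta x_t+B_t\delta u_t$ and $\delta x_0=0$. It has the form $\delta u_t=k_t+K_t\delta x_t$, where $P_T=Q_T$ and
\begin{align}
K_t&=-(R+B_t'P_{t+1}B_t)^{-1}B_t'P_{t+1}A_t,\label{gain}\\
P_t&=Q_t+K_t'RK_t+\hat A_t'P_{t+1}\hat A_t,\label{ric}
\end{align}
with $\hat A_t=A_t+B_tK_t$. We write
\begin{equation}\label{D}
D=-\nabla J'\delta u=\delta u'M\delta u=\nabla J'M^{-1}\nabla J .
\end{equation}

\textbf{\textit{Forward Pass.}} For a step size $\alpha$, the new trajectory is obtained by running the true dynamics from $x_0$ under
\begin{equation}\label{fwd}
u_t(\alpha)=\bar u_t+\alpha k_t+K_t\big(x_t(\alpha)-\bar x_t\big).
\end{equation}
The predicted decrease is $(\alpha-\alpha^2/2)D$. \emph{Backtracking} starts each iteration at $\alpha=1$, and multiplies $\alpha$ by a fixed $\beta\in(0,1)$ until
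\begin{equation}\label{test}
J(\bar u)-J(u(\alpha))\ge\sigma(\alpha-\alpha^2/2)D,
\end{equation}
where $\sigma\in(0,1)$ is fixed. We denote the iterates by $(x^j,u^j)$, and assume exact Jacobians and exact arithmetic.

Let $e=x(\alpha)-\bar x$ and $w=u(\alpha)-\bar u$. Define the deviation from the linear prediction by $\rho=e-\alpha\delta x$, and the linearization residual by $r_t=e_{t+1}-A_te_t-B_tw_t$. Substitution gives $\rho_0=0$ and
\begin{equation}\label{err}
w_t=\alpha\delta u_t+K_t\rho_t,\qquad \rho_{t+1}=\hat A_t\rho_t+r_t .
\end{equation}

\begin{remark}\label{rem:reg}
Algorithm 3 of \cite{d2c} adds $\mu_tI$ to the value Hessian $V_{t+1}$ in the control and cross terms, but not in the state term. Setting $P_{t+1}=V_{t+1}+\mu_tI$ shows that this is the iteration above, with $Q_t=l_{xx}+\mu_{t-1}I-\mu_tA_t'A_t$ for $t<T$ and $Q_T=c_{T,xx}+\mu_{T-1}I$. The parameter starts at $10^{-6}$, and is raised only if $R+B_t'P_{t+1}B_t$ fails to be positive definite.
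\end{remark}

\section{An Exponential Lower Bound}\label{sec3}
We first present the example. We then show that iLQR moves the state trajectory slowly, and that this trajectory has a long way to go.

\subsection{A Convex Scalar Problem}
Let the system and the costs be
\begin{equation}\label{ex1}
\begin{gathered}
x_{t+1}=x_t^2-5.9+u_t,\qquad x_0=p,\\
l(x)=4x^2-4x,\qquad R=1,\qquad c_T(x)=-4x,
\end{gathered}
\end{equation}
where $p=(1-\sqrt{8.6})/2=-0.9662\ldots$ solves $p^2-1.9=p$. Put $u^*=(4,\dots,4)$, $v=u-u^*$ and $\eta=0.04$. The dynamics then read $x_{t+1}=x_t^2-1.9+v_t$.

\begin{proposition}\label{prop:ex}
For the problem in Eq.~\ref{ex1} and every $u$,
\begin{equation}\label{quad}
J(u)=\tfrac12\|u-u^*\|^2+15.6\,T-4p .
\end{equation}
The optimal trajectory is $x_t\equiv p$. If $\|v\|\le\eta$, then $|x_t|\le1.94$ for all $t$. Gradient descent and unregularized DDP, with unit step, reach $u^*$ from any guess in one iteration.
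\end{proposition}
\begin{proof}
The dynamics give $l(x_t)=4(x_{t+1}-x_t)+23.6-4u_t$. The sum of the first terms is $4x_T-4p$, and $c_T$ cancels $4x_T$. Completing the square in $u_t$ gives Eq.~\ref{quad}, and the claims on the optimum and on gradient descent follow. If $|x_t|\le1.94$ and $|v_t|\le\eta$, then $-1.94\le x_{t+1}\le1.94^2-1.86<1.94$.

For DDP, suppose that the value function at time $t+1$ has slope $-4$ and curvature $0$, as it does at time $T$. The local model at time $t$ then has control gradient $\bar u_t-4$, control curvature $1$ and no cross term. Its state gradient is $8\bar x_t-4-4(2\bar x_t)=-4$, and its state curvature is $8-4\cdot2=0$. By induction, DDP returns $k_t=4-\bar u_t$ and $K_t=0$ for all $t$.
\end{proof}

The term $-4\cdot2$ above is the curvature of the dynamics, which iLQR omits. It sees only $l_{xx}=8$, and so it resists changes of the state that in fact cost nothing.

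In this section, we allow any weights with
\begin{equation}\label{wts}
Q_t\ge7\quad(1\le t\le T-1),\qquad Q_T\ge0,
\end{equation}
and they may change between iterations. This includes the standard weights. It also includes the regularization of Remark~\ref{rem:reg}, since $|A_t|=2|\bar x_t|\le3.88$. Norms of state sequences in this section are taken over $1\le t\le T-1$.

\subsection{The Length of a Step}
\begin{lemma}\label{lem:short}
Let $\bar v=\bar u-u^*$ satisfy $\|\bar v\|\le\eta$, and let Eq.~\ref{wts} hold. For every $\alpha\in(0,1]$,
\[
J(\bar u)-J(u(\alpha))\ge(\alpha-\alpha^2/2)D\ge2\|e\|^2 .
\]
\end{lemma}
\begin{proof}
Here $r_t=e_t^2$, and
\begin{equation}\label{scal}
K_t=-\frac{A_tP_{t+1}}{1+P_{t+1}},\qquad \hat A_t=\frac{A_t}{1+P_{t+1}} .
\end{equation}
Since $P_t\ge Q_t$, we have $|K_t|<4$ for all $t$, and $|\hat A_t|<1/2$ for $t\le T-2$. As $\nabla J=\bar v$, Eq.~\ref{D} gives
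\[
\|\delta u\|^2+7\|\delta x\|^2\le D\le\eta\|\delta u\| .
\]
Hence $\|\delta u\|\le\eta$ and $7\|\delta x\|^2\le\eta^2/4$. In particular, $s=\alpha\|\delta x\|\le0.008$.

Let the subscript $\le i$ denote truncation at time $i$. By Eq.~\ref{err} and Young's convolution inequality, $\|\rho_{\le i+1}\|\le2\|e_{\le i}\|^2$ for $i\le T-2$. If $\|e_{\le i}\|\le1.1s$, it follows that
\[
\|e_{\le i+1}\|\le s+2.42s^2\le1.1s .
\]
Starting from $e_0=0$, we obtain $\|e\|\le1.1s$ and $\|\rho\|\le2.42s^2$. Thus $w=\alpha\delta u+\xi$ with $\|\xi\|\le10s^2$. By Eq.~\ref{quad},
\begin{align*}
&J(u(\alpha))-J(\bar u)\\
&\quad=-\alpha D+\tfrac12\alpha^2\|\delta u\|^2+(\bar v+\alpha\delta u)'\xi+\tfrac12\|\xi\|^2 .
\end{align*}
The last two terms add up to at most $0.8s^2+50s^4\le\frac72s^2$. The right side is therefore at most $-\alpha D+\frac12\alpha^2D$, which is the first inequality. For the second, $(\alpha-\alpha^2/2)D\ge\frac12\alpha^2D\ge\frac72s^2\ge2\|e\|^2$.
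\end{proof}

\begin{remark}
Every step passes the test in Eq.~\ref{test}, and achieves at least the predicted decrease. The iterates stay in the ball $\|v\|\le\eta$, so \textbf{A1}--\textbf{A3} hold, with bounds on the states and controls that do not depend on $T$. The line search gives no sign of difficulty.
\end{remark}

\subsection{The Distance to the Optimum}
Let $y$ be a continuous real function on a compact interval. A \emph{crossing} of $[y_-,y_+]$ by $y$ is a subinterval whose endpoints are mapped to $y_-$ and $y_+$, in either order, and whose interior is mapped into $(y_-,y_+)$. Any subinterval on which $y$ takes a value $\le y_-$ and a value $\ge y_+$ contains a crossing. Let
\[
I_1=[-1.85,\,0],\qquad I_2=[0,\,1.45].
\]
Distinct crossings of $I_1$ or $I_2$ by the same function have disjoint interiors. We denote the Fibonacci numbers by $\fib_1=\fib_2=1$, $\fib_{n+2}=\fib_{n+1}+\fib_n$.

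\begin{lemma}\label{lem:cross}
Let $y_\tau,\dots,y_{T-1}$ be continuous functions on a compact interval, with $|y_{t+1}-y_t^2+1.9|\le0.05$ everywhere. Then each crossing of $I_1$ by $y_t$ contains a crossing of $I_1$ by $y_{t+1}$. If $y_\tau$ takes a value $\ge0$ and a value $\le-0.8$, then $y_t$ has at least $\fib_{t-\tau-2}$ crossings of $I_1$ for $\tau+3\le t\le T-1$.
\end{lemma}
\begin{proof}
At any value of the parameter,
\begin{align*}
y_t=0\ &\Rightarrow\ y_{t+1}\le-1.85,\\
y_t=-1.85\ &\Rightarrow\ y_{t+1}\ge1.4725,\\
y_t=1.45\ &\Rightarrow\ y_{t+1}\ge0.1525 .
\end{align*}
So a crossing of $I_1$ by $y_t$ contains crossings of both $I_1$ and $I_2$ by $y_{t+1}$. A crossing of $I_2$ by $y_t$ contains a crossing of $I_1$ by $y_{t+1}$. If $n_t^1,n_t^2$ count the crossings of $I_1,I_2$ by $y_t$, then
\[
n^1_{t+1}\ge n^1_t+n^2_t,\qquad n^2_{t+1}\ge n^1_t .
\]
By continuity, $y_\tau$ takes the values $0$ and $-0.8$. Hence $y_{\tau+1}$ takes the values $-1.85$ and $-1.31$. At these two points, $y_{\tau+2}\ge1.4725$ and $y_{\tau+2}\le1.31^2-1.85<0$ respectively. Thus $n^2_{\tau+2}\ge1$, and the recursion gives the count.
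\end{proof}

\begin{theorem}\label{thm:main}
Consider the problem in Eq.~\ref{ex1}. Let $\|u^0-u^*\|\le0.04$, and suppose that $x^0_\tau\ge0$ for some $\tau\le T-4$. Run iLQR with any step sizes in $(0,1]$ and any weights satisfying Eq.~\ref{wts}. Then every iterate with $N<8500\,\fib_{T-\tau-3}^2$ has $x^N_\tau>-0.8$ and
\begin{equation}\label{concl}
\|\nabla J(u^N)\|=\|u^N-u^*\|\ge0.3\cdot3^{-\tau}.
\end{equation}
\end{theorem}
\begin{proof}
Summing Lemma~\ref{lem:short} over the iterations gives
\begin{equation}\label{energy}
\sum_j\|x^{j+1}-x^j\|^2\le\tfrac12\big(J(u^0)-J(u^*)\big)\le0.02^2 .
\end{equation}
Join $x^0,\dots,x^N$ by straight segments to obtain a path $y$. On the segment $y=(1-s)x^j+sx^{j+1}$,
\begin{align*}
y_{t+1}-y_t^2+1.9={}&(1-s)v^j_t+sv^{j+1}_t\\
&+s(1-s)(x_t^{j+1}-x_t^j)^2 ,
\end{align*}
which is at most $0.0401$ in absolute value.

Suppose that $x^N_\tau\le-0.8$. By Lemma~\ref{lem:cross}, the total variation of $y_{T-1}$ is at least $1.85\,\fib_{T-\tau-3}$. By Eq.~\ref{energy} and the Cauchy-Schwarz inequality, it is at most $0.02\sqrt N$. Hence $N\ge92.5^2\,\fib_{T-\tau-3}^2>8500\,\fib_{T-\tau-3}^2$.

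For smaller $N$ we therefore have $x^N_\tau-p>0.15$. Since $|x_t^N+p|<3$,
\[
|x^N_{t+1}-p|\le3|x^N_t-p|+\|v^N\| .
\]
This gives $|x^N_\tau-p|\le\frac123^\tau\|v^N\|$, and Eq.~\ref{concl} follows.
\end{proof}

\begin{remark}\label{rem:num}
Take $u^0=(3.96,4,\dots,4)$. To three decimals, the states $x_1^0,\dots,x_6^0$ are
\[
-1.006,\ -0.887,\ -1.113,\ -0.662,\ -1.461,\ 0.236 .
\]
So $\tau=6$, and the bound in Eq.~\ref{concl} exceeds $0.04/100$. For $T\ge10$, cutting the error a hundredfold takes at least $8500\,\fib_{T-9}^2=\Omega(2.618^T)$ iterations.
\end{remark}

The next result shows that the delay is typical of guesses near the optimum.

\begin{proposition}\label{prop:rand}
Let the entries of $u^0-u^*$ be independent and uniform on $[-\eta/\sqrt T,\eta/\sqrt T]$, and let $T$ be large enough. With probability at least $1-25/T$, every run of iLQR as in Theorem~\ref{thm:main} has $\|u^N-u^*\|\ge0.01\,T^{-7}$ for the first $\Omega(2.618^T/T^6)$ iterations.
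\end{proposition}
\begin{proof}
Let $n=\lceil6\ln T\rceil+2$. Fix $v_1,\dots,v_{T-1}$, and let $S$ be the set of admissible $v_0$ for which $x_1,\dots,x_n$ are all negative. For $v_0\in S$ and $1\le t\le n-2$, the inequality $x_{t+2}<0$ gives $x_{t+1}^2<1.94$. So $x_{t+1}>-1.4$, then $x_t^2>0.46$, and hence $x_t<-2/3$.

For two elements of $S$, with trajectories $x$ and $\tilde x$, we obtain
\[
|x_{t+1}-\tilde x_{t+1}|=|x_t+\tilde x_t|\,|x_t-\tilde x_t|\ge\tfrac43|x_t-\tilde x_t|
\]
for these $t$. As $|x_{n-1}-\tilde x_{n-1}|\le2$, the diameter of $S$ is at most $2(3/4)^{n-2}$. Its probability is thus at most $25\sqrt T(3/4)^{n-2}\le25/T$. Outside this event, Theorem~\ref{thm:main} applies with some $\tau\le n$. Finally, $0.3\cdot3^{-n}\ge0.01\,T^{-7}$ and $\fib^2_{T-n-3}=\Omega(2.618^T/T^6)$.
\end{proof}

\subsection{Arbitrary Feedforward Terms and Step Lengths}
One may try to accelerate iLQR by longer steps, or by computing $k$ with momentum or quasi-Newton corrections. We now allow any $k$.

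\begin{theorem}\label{thm:any}
Let $u^0$ and $\tau$ be as in Theorem~\ref{thm:main}, with $\tau\le T-6$. Suppose that each iterate is $u(\alpha_j)$ in Eq.~\ref{fwd}, where the gains come from weights satisfying Eq.~\ref{wts}, and $k\in\mathbb R^T$ and $\alpha_j\ge0$ are arbitrary. Assume that $J(u(\alpha))\le J(u^0)$ for all $\alpha\in[0,\alpha_j]$ in every iteration. Then Eq.~\ref{concl} holds for all $N\le\frac12\fib_{T-\tau-5}$.
\end{theorem}
\begin{proof}
Concatenate the curves $x(\alpha)$ of the first $N$ iterations into a path $y$. Along it $\|v\|\le\eta$, so Lemma~\ref{lem:cross} applies.

Consider one iteration, and a time $t\le T-2$ with $|\bar x_t|\ge0.9$. By Eq.~\ref{scal}, $|K_t|\ge\frac78\cdot1.8$. Also $|\alpha k_t+K_te_t|=|w_t|\le2\eta$. Hence $x_t(\alpha)$ stays within $0.06$ of an affine function of $\alpha$. It cannot both rise and fall by $1.85$, so it crosses $I_1$ at most once.

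If $|\bar x_{T-3}|\ge0.9$, this applies to $t=T-3$. Otherwise $\bar x_{T-2}<-1$, and it applies to $t=T-2$. By the first claim of Lemma~\ref{lem:cross}, $x_{T-3}(\alpha)$ crosses $I_1$ at most once in either case. Every other crossing by $y_{T-3}$ has one of the $N-1$ junctions in its interior. So there are at most $2N-1$ crossings in all.

If $x^N_\tau\le-0.8$, Lemma~\ref{lem:cross} gives $2N-1\ge\fib_{T-\tau-5}$. For $N\le\frac12\fib_{T-\tau-5}$ we thus have $x^N_\tau>-0.8$, which implies Eq.~\ref{concl} as before.
\end{proof}

\begin{remark}
The condition on the line search holds if it follows the descending cost to the first local minimum, however far away that is. It excludes searches that jump over a region of cost above $J(u^0)$.
\end{remark}

\section{The Sharp Exponent}\label{sec4}
This section identifies the quantity that governs the worst case. We fix $F,l,c_T\in C^2$ and $R\succ0$, use the standard weights, and make the following assumptions, uniformly in $T$ and over the iterates.\\
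\textbf{B1:} $l_{xx}\succeq qI$ with $q>0$, $c_{T,xx}\succeq0$, and all nominal states and controls lie in a fixed compact set.\\
\textbf{B2:} $\|P_t\|\le L$ for all $t$, i.e., the linearizations are uniformly stabilizable.\\
\textbf{B3:} $\|A_{t-1}\cdots A_s\|\le La^{t-s}$ for all $s<t$, where $a>1$.\\
Constants $c,C>0$ may depend on these data and on $\beta,\sigma$, but not on $T$.

\subsection{The Upper Bound}
\begin{lemma}\label{lem:gen}
There are $\gamma,C>0$ with the following property. At a nominal trajectory satisfying \textbf{B1} and \textbf{B2}, if $\alpha\in(0,1]$ and $\alpha\sqrt D\le\gamma$, then
\begin{align*}
\|w-\alpha\delta u\|&\le C\alpha^2D,\\
|J(u(\alpha))-J(\bar u)+\alpha D|&\le C\alpha^2D .
\end{align*}
\end{lemma}
\begin{proof}
The matrices $K_t$ and $\hat A_t$ are bounded. For $1\le t\le T-1$, Eq.~\ref{ric} gives $P_t\succeq qI$ and
\[
\hat A_t'P_{t+1}\hat A_t\preceq(1-q/L)P_t .
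\]
So $\|\hat A_{t-1}\cdots\hat A_s\|^2\le(L/q)(1-q/L)^{t-s}$ for $1\le s<t\le T-1$. Since $\hat A_{T-1}$ is bounded, Eq.~\ref{err} yields
\begin{equation}\label{l1}
\sum_{t\le i+1}|\rho_t|\le C\sum_{t\le i}|r_t|,\qquad i\le T-1 .
\end{equation}
By Eqs.~\ref{M} and \ref{D}, $\|\delta x\|+\|\delta u\|\le C_1\sqrt D$, where $\delta x_T$ is bounded through the linearized dynamics.

Let $E_i^2=\sum_{t\le i}(|e_t|^2+|w_t|^2)$, with $w_T=0$. If $E_i\le1$, Taylor's theorem gives $\sum_{t\le i}|r_t|\le CE_i^2$. Then Eqs.~\ref{err} and \ref{l1} give
\[
E_{i+1}\le C_1\alpha\sqrt D+C_2E_i^2 .
\]
Also $E_0\le C_1\alpha\sqrt D$. Choose $\gamma$ with $2C_1\gamma\le1$ and $4C_1C_2\gamma\le1$. By induction, $E_T\le2C_1\alpha\sqrt D\le1$, and so $\sum_t|\rho_t|\le C\alpha^2D$. The first claim follows from Eq.~\ref{err}.

For the second, expand each term of Eq.~\ref{ocp} to first order in $(e_t,w_t)$. The remainders add up to at most $CE_T^2$. In the linear terms, substitute $e=\alpha\delta x+\rho$ and $w_t=\alpha\delta u_t+K_t\rho_t$. This gives $-\alpha D$, with an error of at most $C\sum_t|\rho_t|$.
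\end{proof}

\begin{theorem}\label{thm:up}
Under \textbf{B1}--\textbf{B3}, let $\Delta=J(u^0)-\inf J$ be finite, and let $\epsilon\in(0,1)$. Then iLQR with backtracking finds an iterate with $\|\nabla J\|\le\epsilon$ within $Ca^{2T}(1+\Delta/\epsilon^2)$ iterations. If $J$ is $m$-strongly convex, then $J(u^N)-\inf J\le\epsilon\Delta$ for
\[
N\ge Ca^{2T}\big(1+m^{-1}\log(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gen}, the test in Eq.~\ref{test} holds whenever $\alpha\le\min\{1,(1-\sigma)/C,\gamma/\sqrt D\}$. The accepted step is at least $\beta$ times this value, so each iteration lowers the cost by at least $c\min\{1,D\}$. By \textbf{B1}, the costs of all iterates lie in an interval of length $CT$. Hence at most $CT\le C'a^{2T}$ iterations have $D\ge1$.

By \textbf{B3} and Young's inequality, the map $\delta u\mapsto\delta x$ has norm at most $Ca^T$. Thus $\|M\|\le Ca^{2T}$, and Eq.~\ref{D} gives $D\ge ca^{-2T}\|\nabla J\|^2$. Every remaining iteration lowers the cost by at least $ca^{-2T}\|\nabla J\|^2$, which proves the first claim. In the strongly convex case $\|\nabla J\|^2\ge2m(J-\inf J)$. Each such iteration then multiplies the gap by at most $1-cma^{-2T}$, which proves the second.
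\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:main} with the standard weights, $P_t\le8+A_t^2<24$ and $a=3.88$. So backtracking iLQR does converge to $u^*$, within $O(15.06^T)$ iterations for any fixed accuracy.
\end{remark}

\subsection{A Matching Example}
Fix an integer $a\ge2$. The state is $x=(z,\omega,b)\in\mathbb C\times\mathbb R^2\cong\mathbb R^4$, and the control is scalar. Let $\psi:\mathbb C\to\mathbb C$ be smooth, with $\psi(z)=(z/|z|)^a$ for $|z|\ge1/2$. For a parameter $\nu\in(0,1]$, consider
\begin{equation}\label{ex2}
\begin{gathered}
z_{t+1}=\psi(z_t)\exp(\mathrm i\omega_t),\quad \omega_{t+1}=b_t+u_t,\quad b_{t+1}=0,\\
x_0=(1,0,2\nu),\qquad l(x)=c_T(x)=\tfrac12|x|^2,\qquad R=1 .
\end{gathered}
\end{equation}
The system is affine in the control, and the cost is the usual regulator cost with identity weights. Since $|z_t|=1$ under every control, $z$ adds only a constant to the cost. Therefore
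\begin{equation}\label{quad2}
J(u)-J(u^*)=\|u-u^*\|^2,\qquad u^*=(-\nu,0,\dots,0).
\end{equation}

\begin{theorem}\label{thm:sharp}
For each integer $a\ge2$ there is $\nu_0>0$ such that the following holds for $\nu\le\nu_0$ and $T\ge4$. On the problem in Eq.~\ref{ex2}, run iLQR from $u^0=0$ with the standard weights and any step sizes in $(0,1]$. Then \textbf{B1}--\textbf{B3} hold, and for all $N$,
\begin{equation}\label{rate}
\frac{J(u^N)-J(u^*)}{J(u^0)-J(u^*)}\ge0.64\,\big(1-2a^{4-2T}\big)^{2N}.
\end{equation}
With backtracking, the number of iterations needed to bring this ratio down to $\epsilon\le1/2$ is $\Theta(a^{2T}\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
First, we verify the assumptions. Put $v=u-u^*$. Trajectories with $\|v\|\le\nu\le1$ lie in a compact set independent of $\nu$ and $T$. Use the orthonormal coordinates $\delta z_t=\bar z_t(\delta\varrho_t+\mathrm i\,\delta\theta_t)$. At every time, and along every nominal trajectory, the linearized dynamics are
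\[
(\delta\varrho,\delta\theta,\delta\omega,\delta b)\mapsto(0,\ a\delta\theta+\delta\omega,\ \delta b+\delta u,\ 0).
\]
This gives \textbf{B3}. The input $\delta u=-a(a\delta\theta+\delta\omega)-\delta b$, followed by zero, removes any deviation in two steps. Since $P_t$ is the optimal cost matrix of the linear quadratic problem, \textbf{B2} follows. Thus Lemma~\ref{lem:gen} applies whenever $\|\bar v\|\le\nu$, with constants $\gamma,C$ that do not depend on $\nu$ or $T$.

Next, we compute $M$. Starting from $\delta x_0=0$, we have $\delta\omega_{t+1}=\delta u_t$ and $\delta\theta=G\delta u$, where $G_{ts}=a^{t-2-s}$ for $0\le s\le t-2$, $t\le T$, and $G_{ts}=0$ otherwise. So $M=2I+G'G$ is the same at every iteration. Its largest eigenvalue satisfies $\Lambda\ge2+a^{2T-4}\ge18$. By the Perron-Frobenius theorem, $\Lambda$ has a nonnegative unit eigenvector $h$. Column $s$ of $G$ is entrywise at most $a^{-s}$ times column $0$. Applying this to $G'Gh=(\Lambda-2)h$ gives $h_s\le a^{-s}h_0$, and hence
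\begin{equation}\label{perron}
h_0^2\ge1-a^{-2}\ge3/4 .
\end{equation}

Now consider one iteration. Let $g_j=\|v^j\|^2$ and $\lambda_j=2\alpha_j/\Lambda\le1/9$, and suppose that $g_j\le\nu^2$. Since $\nabla J=2v^j$ and $M\succeq2I$, we have $2\|\delta u\|^2\le D\le2\nu^2$. If $\sqrt2\nu\le\gamma$, Lemma~\ref{lem:gen} gives
\begin{equation}\label{iter}
v^{j+1}=\tilde v+\xi_j,\qquad\tilde v=(I-2\alpha_jM^{-1})v^j,
\end{equation}
with $\|\xi_j\|\le C\alpha_j^2D$. Let $d=g_j-\|\tilde v\|^2\le\nu^2$. On the one hand,
\[
d=\alpha_jD-\alpha_j^2\|\delta u\|^2\ge\tfrac12\alpha_j^2D,
\]
so $\|\xi_j\|\le2Cd$. On the other hand, the eigenvalues of $I-2\alpha_jM^{-1}$ lie in $[0,1-\lambda_j]$, so $d\ge\frac{17}9\lambda_jg_j$. For small $\nu$,
\[
g_{j+1}-\|\tilde v\|^2\le(4C\nu+4C^2\nu^2)d\le d/5 .
\]
Hence $g_j-g_{j+1}\ge\frac45d$, and it follows that
\begin{align}
g_{j+1}&\le(1-\tfrac32\lambda_j)g_j\le(1-\lambda_j)^{3/2}g_j,\label{g1}\\
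\|\xi_j\|&\le3C(g_j-g_{j+1}).\label{g2}
\end{align}
By induction from $g_0=\nu^2$, these estimates hold for all $j$. In particular, \textbf{B1}--\textbf{B3} hold along the run.

Finally, we follow the component along $h$. Let $\Pi_j=\prod_{i<j}(1-\lambda_i)$. By Eq.~\ref{g1}, $\Pi_j^{-1}\le(\nu^2/g_j)^{2/3}$ when $g_j>0$, and by Eq.~\ref{g2}, $\xi_j=0$ when $g_j=0$. Therefore
\begin{align*}
\sum_j\frac{\|\xi_j\|}{\Pi_{j+1}}&\le\frac{27}{8}C\nu^{4/3}\sum_{j:\,g_j>0}\frac{g_j-g_{j+1}}{g_j^{2/3}}\\
&\le\frac{27}{8}C\nu^{4/3}\int_0^{\nu^2}g^{-2/3}\,dg\le11C\nu^2 .
\end{align*}
Eq.~\ref{iter} gives $h'v^{j+1}=(1-\lambda_j)h'v^j+h'\xi_j$, and $h'v^0=\nu h_0$. With Eq.~\ref{perron}, for small $\nu$,
\[
\frac{h'v^N}{\Pi_N}\ge\frac{\sqrt3}{2}\nu-11C\nu^2\ge0.8\,\nu .
\]
Since $g_N\ge(h'v^N)^2$ and $\Pi_N\ge(1-2a^{4-2T})^N$, this proves Eq.~\ref{rate}. A ratio of $\epsilon\le1/2$ therefore requires $N\ge ca^{2T}\log(1/\epsilon)$. Theorem~\ref{thm:up} with $m=2$ gives the matching upper bound.
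\end{proof}

\section{Consequences for D2C}\label{sec5}
We return to the scalar problem with the guess of Remark~\ref{rem:num}, and examine the two properties that \cite{d2c} attributes to the local search.

\subsection{Efficiency}
D2C estimates the Jacobians by least squares on central differences. These are exact for the quadratic dynamics of Eq.~\ref{ex1} whenever the samples have full rank. Together with Remark~\ref{rem:reg}, this shows that Theorem~\ref{thm:main} applies to the data based algorithm itself. Table~\ref{tab} evaluates the bounds. The horizon $T=30$ is the one used for the pendulum and the cart-pole in \cite{d2c}. Neither more samples nor parallel simulation can help, since the iterations are sequential and the Jacobians are already exact.

\begin{table}[!ht]
\centering
\caption{Iterations needed to cut the error a hundredfold. The iLQR entries are proved lower bounds, not measurements.}
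\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$T$ & iLQR & iLQR gains, any $k$ & DDP or\\
 & (Theorem~\ref{thm:main}) & (Theorem~\ref{thm:any}) & gradient descent\\
\hline
20 & $6.7\times10^{7}$ & $17$ & 1\\
\hline
30 & $1.0\times10^{12}$ & $2090$ & 1\\
\hline
40 & $1.5\times10^{16}$ & $257114$ & 1\\
\hline
\end{tabular}
\end{table}

\subsection{Reliability}
In practice, iLQR is stopped once an iteration lowers the cost by less than some threshold $\zeta$. The initial gap is $8\times10^{-4}$, so this happens within $1+8\times10^{-4}/\zeta$ iterations. Unless $\zeta$ is exponentially small in $T$, the returned plan has $x_6>-0.8$, whereas the optimal value is $p\approx-0.966$. Every random seed returns the same plan. Zero training variance is thus compatible with stopping short of the optimum, even on a convex problem.

The predicted decrease is no better a certificate. With unit steps, Lemma~\ref{lem:short} shows that one of the first $N$ iterates has $D/2\le8\times10^{-4}/N$. Taking $N$ just below the bound of Theorem~\ref{thm:main} gives a plan that is optimal for its own linearization up to $O(2.618^{-T})$. This is the criterion of \cite{pf}, and yet the control error of the plan exceeds $4\times10^{-4}$ for every $T\ge10$.

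\section{Conclusion}
We have shown that the convergence of iLQR admits no polynomial bound in the horizon under the assumptions of \cite{d2c}, even when the total cost is a convex quadratic with condition number one. For bounded, uniformly stabilizable problems with strongly convex stage and total costs, the worst case is $\Theta(a^{2T}\log(1/\epsilon))$ for each integer growth rate $a\ge2$. A polynomial guarantee for the true optimality gap therefore needs a further assumption, such as a limit on open-loop growth, or a different algorithm.

The examples are built around a cancellation in the cost, and we make no claim that the benchmarks of \cite{d2c} behave in this way. They are discrete time systems, and we have not proved a bound that is uniform as the sampling time tends to zero. The lower bounds do not cover methods that alter the feedback gains beyond the weights allowed above. For the scalar problem, the exact base of the exponential lies between $2.618$ and $15.06$, and we have not determined it.

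\end{document}
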